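\documentclass[aps,pra,twocolumn,10pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\GPT}{\mathcal{GPT}}
\newcommand{\MINF}{\mathcal{MI{+}NF}}
\newcommand{\MI}{\mathcal{MI}}
\newcommand{\VVS}{\mathcal{VVS}}
\newcommand{\NM}{\mathcal{NM}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\mb}{\mathrm{mb}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\Dmax}{\mathrm{D}_{\max}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{What a causal structure allows in generalized probabilistic theories:\\ a characterization up to a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

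\begin{abstract}
Which distributions can a causal graph generate when its latent variables are systems of an arbitrary generalized probabilistic theory (GPT)? Nested Markov constraints, $e$-separation, monogamy and inflation give necessary conditions. We give a condition that is also sufficient up to a constant factor, for every directed acyclic graph whose observed variables take finitely many values. Each ordering of the observed variables, whether or not it respects the causal order, yields a factorization into probability kernels. We prove that any distribution bounded pointwise by such a product for every ordering is at most a constant times a distribution realized in a finite-dimensional, locally tomographic GPT. The constant depends only on the number of observed variables. The same construction gives a physical meaning to the visible-vertex-split model of Zhang, Wang and Wolfe: all of its kernels become exactly realizable under local white noise, at a visibility that depends only on the size of the largest district. As a consequence, Finner's inequality for the triangle fails in GPTs by an unbounded factor. Finally, we find an exact single-letter formula for the regularized relative entropy between any distribution and the GPT model of any graph.
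\end{abstract}
\maketitle

\section{Introduction}

A causal hypothesis is usually drawn as a directed acyclic graph (DAG), some of whose vertices are latent. To test it, one has to know which distributions the graph can generate. Since Bell's theorem we know that the answer depends on the physics of the latent systems. A test of the graph alone should therefore hold in every physical theory. Henson, Lal and Pusey~\cite{HLP} formalized this requirement with generalized probabilistic theories (GPTs). We write $\GPT(G)$ for the set of distributions that a graph $G$ can generate in some GPT.

Zhang, Wang and Wolfe~\cite{ZWW} organized the known constraints on this set into a chain,
\begin{equation}\label{eq:chain}
\begin{split}
\GPT(G)&\subseteq\MINF(G)\subseteq\MI(G)\\
&\subseteq\VVS(G)\subseteq\NM(G).
\end{split}
\end{equation}
The nested Markov model $\NM(G)$ imposes the equality constraints~\cite{TP,RERS}. The visible-vertex-split model $\VVS(G)$ adds inequalities such as Pearl's instrumental inequality and those of $e$-separation~\cite{Pearl,Evans,Fink}. Maximal interruption, $\MI(G)$, adds monogamy relations~\cite{CW}, and $\MINF(G)$ adds the infinitely many tests of nonfanout inflation~\cite{WSF}. Each step can exclude further distributions. The chain does not tell us how much more remains to be excluded.

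To answer that question one has to construct theories. It is not enough to write down states and measurements that give the desired statistics on $G$. They must also give nonnegative probabilities when any number of copies are wired together in any other way. Consistency questions of this kind are undecidable in general~\cite{Massar26}.

In this work we give a construction that applies to every graph and determines $\GPT(G)$ up to a constant factor. We attach one constraint to each ordering of a set of observed variables. The Verma constraint of the mediation scenario and Pearl's inequality are both of this form. We then prove that whatever satisfies all these constraints is dominated by a constant multiple of something physical. The constant does not depend on the alphabets or on the latent part of the graph. In particular, monogamy, inflation and every constraint still to be discovered can together tighten $\VVS(G)$ by only a bounded factor. The gaps on either side, between quantum theory and GPTs and between $\VVS(G)$ and $\NM(G)$, are unbounded. Since the constant is the same for one sample as for a block of many samples, it disappears from asymptotic rates, and we obtain exact formulas for those.

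The closest earlier result that we know concerns nonlocal games. Holmgren and Yang~\cite{HY} showed that a perfect sub-no-signalling strategy, in the sense of Lancien and Winter~\cite{LW}, yields a no-signalling strategy whose success probability is bounded below in terms of the number of players alone; see also Ref.~\cite{HK}. There the players share one source, so any no-signalling box is physical and no theory has to be built. For several sources, Becsi and Hoban~\cite{BH} study signed latent variables, for which positivity is required on the given graph only. We also use signed sources, but we prove positivity on all wirings. The tool for this is the positivity of a dilute polymer gas, which underlies the Lov\'asz local lemma~\cite{Shearer,Dobrushin,SS} and the existence of one-dependent hard-core processes~\cite{HL}.

\section{Results}

\subsection{Basic concepts}

Throughout, $G$ is a finite DAG with a set $V$ of $n$ observed vertices. Each $v\in V$ has a finite alphabet $\X_v$. Latent vertices may have parents. Logarithms are to base two.

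For $v\in V$, let $\pa(v)$ be the set of observed vertices that have a directed path to $v$ whose interior vertices, if any, are all latent. Put $\pa(S)=\bigcup_{v\in S}\pa(v)$; this set may meet $S$. For distinct $v,w\in V$, write $v\leftrightarrow w$ if some latent vertex has paths of the same kind to both. The \emph{districts} of $S\subseteq V$ are the connected components of the graph that $\leftrightarrow$ induces on $S$. We denote the size of the largest district of $V$ by $d$.

A \emph{realization} of $G$ assigns a preparation or transformation to each latent vertex and a measurement to each observed vertex. Each device is controlled by the values of its observed parents in $G$~\cite{HLP}. We use the narrow notion of a GPT due to Barrett~\cite{Barrett}. The state of a system is determined by finitely many fiducial measurements, and the state of a composite by their joint statistics (local tomography). The allowed transformations are the linear maps that send states to states, also when applied to part of a larger system. We define $\GPT(G)$ with these theories. Our constructions stay inside this narrow class, while our necessary conditions hold on all of $\VVS(G)$. The results therefore apply equally to general operational-probabilistic theories.

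Given a realization, suppose that we record the outcome $x_v$ of each observed vertex but hand a freely chosen value $z_v\in\X_v$ to its children~\cite{RR}. This defines the \emph{split kernel} $r(x|z)$. The observed distribution is its diagonal, $p(x)=r(x|x)$.

\begin{definition}[Markov kernel]\label{def:markov}
A kernel $r(x|z)$ is \textbf{Markov} for $G$ if, for every $S\subseteq V$, its marginal $r_S(x_S|z)$ depends on $z$ only through $z_{\pa(S)}$, and $r_S=\prod_D r_D$, where $D$ ranges over the districts of $S$.
\end{definition}

These conditions express $d$-separations in the split graph, so the split kernel of every realization is Markov~\cite{HLP,ZWW}. We take $\VVS(G)$ to be the set of diagonals of Markov kernels. This is the definition of Ref.~\cite{ZWW} with every vertex split; see Appendix~\ref{app:split}. We also write
\begin{equation}
r[S](x)=r_S(x_S|x_{\pa(S)}).
\end{equation}
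In a realization, this is the probability of $x_S$ when the other observed variables are set by intervention. In particular $r[V]=p$.

\subsection{One constraint for each ordering}

\begin{definition}[$\sigma$-product]
Let $\sigma$ be any total ordering of a set $S\subseteq V$. For $v\in S$, let $D_\sigma(v)$ be the district of $\{w\in S:w\le_\sigma v\}$ that contains $v$, and put
\begin{equation}
\mb_\sigma(v)=\bigl(D_\sigma(v)\setminus v\bigr)\cup\pa\bigl(D_\sigma(v)\bigr).
\end{equation}
A \textbf{$\sigma$-product} is a function of the form
\begin{equation}
F(x)=\prod_{v\in S}k_v\bigl(x_v\,\big|\,x_{\mb_\sigma(v)}\bigr),
\end{equation}
where each $k_v$ is a probability kernel over $\X_v$.
\end{definition}

When $\sigma$ respects the causal order, this is the factorization of Tian and Pearl~\cite{TP}. For other orderings $F$ need not be normalized. It may also happen that $v\in\mb_\sigma(v)$. The kernel $k_v$ can then copy its input, which makes its factor equal to one.

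\begin{theorem}[Characterization up to a constant]\label{thm:main}
Let $G$ be any DAG with $n$ observed variables on finite alphabets, and let $C_n=(36\,n^2\,n!)^n$.
\begin{enumerate}
\item If $r$ is Markov for $G$, and in particular if it comes from a realization, then $r[S]$ is a $\sigma$-product for every $S\subseteq V$ and every ordering $\sigma$ of $S$.
\item Conversely, for each nonempty $S\subseteq V$ let $f_S$ be a nonnegative function of $x$. Suppose that, for every ordering $\sigma$ of $S$, the function $f_S$ is bounded pointwise by some $\sigma$-product. Then $G$ has a single GPT realization whose split kernel satisfies
\begin{equation}
f_S\le C_n\,r[S]\qquad\text{for all }S.
\end{equation}
\end{enumerate}
\end{theorem}

For observational data, take $f_V=p$ and $f_S=0$ otherwise. The conclusion then says that $p$ can be extracted from a physical distribution by a post-selection that succeeds with probability $1/C_n$.

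The first part is a chain rule, and we prove it now. The second part is the main result, and its proof is in Sec.~\ref{sec:real}.

\begin{proof}[Proof of part 1]
Fix $v\in S$. Write $T=\{w\in S:w\le_\sigma v\}$ and $D=D_\sigma(v)$, and define
\[
k_v(x'_v|x_{\mb_\sigma(v)})=
\frac{r_D(x'_v,x_{D\setminus v}|x_{\pa(D)})}{r[D\setminus v](x)}.
\]
Where the denominator vanishes, take $k_v$ uniform. This is a kernel in $x'_v$, and $r[D]=k_v\,r[D\setminus v]$ at $x_v'=x_v$. Definition~\ref{def:markov} gives $r[T]=r[D]\,r[T\setminus D]$ and $r[T\setminus v]=r[D\setminus v]\,r[T\setminus D]$. Hence $r[T]=k_v\,r[T\setminus v]$, and the claim follows by induction along $\sigma$.
\end{proof}

Three familiar constraints illustrate the theorem. In the mediation scenario, $X\to A\to B\to C$ with $A\leftrightarrow C$, take $S=\{A,C\}$ and put $C$ first. The district kernel must obey
\[
q(a,c|x,b)\le k(c|b)\,k(a|c,x,b).
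\]
Both sides are normalized, so they are equal, and $\sum_a q(a,c|x,b)$ does not depend on $x$. This is the Verma constraint. In the instrumental scenario, $X\to A\to B$ with $A\leftrightarrow B$, take $S=\{A,B\}$ and put $B$ first. We obtain $p(a,b|x)\le k(b|a)$, which is equivalent to Pearl's inequality $\max_a\sum_b\max_x p(a,b|x)\le1$~\cite{Pearl}. In the unrelated confounders scenario, $A\leftarrow B\to C$ with $A\leftrightarrow B\leftrightarrow C$, put $B$ last. We obtain the $e$-separation bound $p(a,b,c)\le k(a|b)\,k(c|b)$~\cite{Evans}. Related inequalities between classical interventional distributions were derived by Kang and Tian~\cite{KT}.

The observational case can be condensed into a formula. For a distribution $\mu$ of the observed variables, define
\begin{equation}\label{eq:Delta}
\Delta_G(\mu)=\max_\sigma\sum_{v\in V}H_\mu\bigl(X_v\big|X_{\mb_\sigma(v)}\bigr)-H_\mu(X_V),
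\end{equation}
where $\sigma$ ranges over the orderings of $V$. With $\KL$ the relative entropy, put
\begin{align}
K_G(p)&=\max_\mu\bigl[\Delta_G(\mu)-\KL(\mu\|p)\bigr],\\
\Dmax(p\|G)&=\inf_{q\in\GPT(G)}\ \log\max_{x:\,p(x)>0}\frac{p(x)}{q(x)}.
\end{align}

\begin{corollary}\label{cor:dmax}
For every $G$ and every distribution $p$,
\[
K_G(p)\le\Dmax(p\|G)\le K_G(p)+\log C_n .
\]
\end{corollary}

The proof, in Appendix~\ref{app:rates}, also shows that $K_G(p)$ is the largest value among $n!$ convex programs.

\subsection{From constraints to a physical theory}\label{sec:real}

The products attached to different orderings need not come from a common kernel. We connect them to physics through a weaker object, which we think of as the click statistics of inefficient detectors.

\begin{definition}[Sub-Markov family]
A \textbf{sub-Markov family} consists of nonnegative functions $Q_S(x_S|z_{\pa(S)})$, one for each $S\subseteq V$, such that $Q_\emptyset=1$, each $Q_S$ is the product of the $Q_D$ over the districts $D$ of $S$, and
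\begin{equation}\label{eq:sub}
\sum_{x_v}Q_S\le Q_{S\setminus v}\qquad\text{for all }v\in S.
\end{equation}
\end{definition}

\begin{proposition}[Realization]\label{prop:real}
Let $Q$ be a sub-Markov family, let $0<\varepsilon\le1/(11d^2)$ and let $0<\tau<1$. There is a unique kernel $R$ with outcomes in $\prod_v(\X_v\cup\{\bot\})$ such that, for all $S$ and all $x_S\in\X_S$,
\begin{equation}\label{eq:clicks}
R_S(x_S|z)=\varepsilon^{|S|}Q_S(x_S|z_{\pa(S)}).
\end{equation}
Replace each outcome of $R$, independently with probability $\tau$, by a uniform element of $\X_v\cup\{\bot\}$. The resulting kernel is the split kernel of a GPT realization of $G$.
\end{proposition}

The proof is in Appendix~\ref{app:real}. The idea is as follows. Each pair $v\leftrightarrow w$ receives a signed bipartite source. A negative term in this source forces neighbouring detectors that both click to agree on a description of their whole cluster. Apart from small corrections, a cluster can then click only if it is a faithful copy of a piece of $G$. Clusters therefore have bounded size in every wiring, and the local lemma makes the remaining probabilities nonnegative. The noise $\tau$ absorbs the corrections.

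\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
For each pair $(S,\sigma)$, choose kernels $k^{S,\sigma}_v$ whose product bounds $f_S$. There are fewer than $3\,n!$ such pairs.

Let $D$ be connected under $\leftrightarrow$, and let $v\in D$. For a pair with $v\in S$ and $D_\sigma(v)=D$, regard $k^{S,\sigma}_v$ as a kernel over $x_v$ given $(x_{D\setminus v},z_{\pa(D)})$: its conditioning arguments in $D\setminus v$ are read from $x$, and all the others from $z$. For every other pair use the uniform kernel. Let $\kappa_{v,D}(x_v|x_{D\setminus v},z_{\pa(D)})$ be the average over all pairs, and define
\begin{equation}
Q_S=\min_{\sigma\text{ ordering of }S}\ \prod_{v\in S}\kappa_{v,D_\sigma(v)} ,
\end{equation}
where the minimum is pointwise.

The set $D_\sigma(v)$ depends only on how $\sigma$ orders the district of $S$ that contains $v$. Different districts can be ordered independently, so $Q_S$ factorizes over them. Restricting the minimum to orderings that end in $v$ gives $Q_S\le\kappa_{v,D}\,Q_{S\setminus v}$, with $D$ the district of $v$ in $S$. The function $Q_{S\setminus v}$ does not involve $x_v$, so summing over $x_v$ gives Eq.~\eqref{eq:sub}. Thus $Q$ is sub-Markov. On the diagonal we have $\kappa_{v,D_\sigma(v)}\ge k_v^{S,\sigma}/(3\,n!)$, and hence
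\[
Q_S(x_S|x_{\pa(S)})\ge(3\,n!)^{-|S|}f_S(x).
\]
Apply Proposition~\ref{prop:real} with $\varepsilon=1/(11n^2)$ and $\tau=1/12$, and let each device report a fixed value in place of $\bot$. Then
\[
r[S](x)\ge(12n^2)^{-|S|}Q_S(x_S|x_{\pa(S)})\ge f_S(x)/C_n.\qedhere
\]
\end{proof}

\subsection{The physical meaning of vertex splitting}

Applied to a Markov kernel, Proposition~\ref{prop:real} gives an exact statement. For $0<\eta\le1$, keep each outcome of a kernel $r(x|z)$ independently with probability $\eta$. Let $r^{\eta}$ be the kernel obtained when the other outcomes are replaced by independent uniform values. Let $r^{\eta,\bot}$ be the kernel obtained when they are replaced by $\bot$.

\begin{theorem}[Constant noise or loss]\label{thm:noise}
Let $0<\eta\le1/(12d^2)$. For a kernel $r$ on any finite alphabets, the following are equivalent.
\begin{enumerate}
\item $r$ is Markov for $G$.
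\item $r^\eta$ is the split kernel of a GPT realization of $G$.
\item $r^{\eta,\bot}$ is a limit of split kernels of GPT realizations of $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $r$ is Markov. Its marginals form a sub-Markov family. Take $0<\tau\le1/12$ and $\varepsilon=\eta/(1-\tau)\le1/(11d^2)$. The kernel $R$ of Proposition~\ref{prop:real} is then $r^{\varepsilon,\bot}$. Letting $\tau\to0$ gives statement~3. If instead each device reports a uniform value in place of $\bot$, then each outcome is kept with probability $(1-\tau)\varepsilon=\eta$ and is uniform otherwise. This gives statement~2.

Conversely, split kernels of realizations and their limits are Markov. Each marginal $r_S$ is recovered from $r^\eta_S$, or from $r^{\eta,\bot}_S$, by applying a fixed linear map to each outcome separately. This preserves both conditions of Definition~\ref{def:markov}.
\end{proof}

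Thus $\VVS(G)$ describes what a GPT can display, to arbitrary accuracy, through detectors whose losses look fair under all interventions. The required efficiency does not depend on the alphabets. Bell tests against classical models behave differently: they tolerate arbitrarily low efficiency as the numbers of settings and outcomes grow~\cite{Massar02}.

Consider the triangle scenario, in which three parties share three independent bipartite sources. Renou \emph{et al.}~\cite{Renou} proved Finner's inequality,
\begin{equation}\label{eq:finner}
q(a,b,c)\le\sqrt{q(a)\,q(b)\,q(c)},
\end{equation}
for quantum sources and for wirings of no-signalling boxes, and conjectured it for all no-signalling theories. Girardin and Gisin~\cite{GG} gave evidence against the conjecture by finding a violation that passes finitely many inflation tests.

\begin{corollary}\label{cor:finner}
GPT distributions in the triangle violate Eq.~\eqref{eq:finner} by arbitrarily large factors.
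\end{corollary}

\begin{proof}
Every distribution is Markov for the triangle. Let the three parties output the same uniform element of $\{1,\dots,N\}$, and apply Theorem~\ref{thm:noise} with $\eta=1/108$. The resulting GPT distribution has uniform marginals and $q(j,j,j)\ge\eta^3/N$. The right side of Eq.~\eqref{eq:finner} is $N^{-3/2}$.
\end{proof}

\begin{remark}\label{rem:decay}
The visibility in Theorem~\ref{thm:noise} has to decrease with $d$. Let each pair of $d$ parties share a source, and let $r$ give all parties the same uniform $N$-valued outcome. Suppose that $r^\eta$ is realizable. Consider the inflation in which parties $2,\dots,d$ each share a source with party~1 but none with one another. The $d-1$ events $X_1=X_j$ each have probability at least $\eta^2$. Any two of them overlap with probability at most $1/N$. Letting $N\to\infty$ gives $(d-1)\eta^2\le1$.
\end{remark}

\subsection{Exact rates for many samples}

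Regard $m$ independent samples from $p$ as one sample on the alphabets $\X_v^m$. A causal explanation of this block may process all $m$ rounds jointly, provided that it respects $G$. Write $\KL(p^{\otimes m}\|G)$ for the infimum of $\KL(p^{\otimes m}\|q)$ over all $q\in\GPT(G)$ on these alphabets. This is the expected log-likelihood that the best such explanation loses relative to the truth.

\begin{theorem}[Single-letter formulas]\label{thm:rates}
For every $G$ and every distribution $p$ on finite alphabets,
\begin{align}
\lim_{m\to\infty}\tfrac1m\KL(p^{\otimes m}\|G)&=\Delta_G(p),\label{eq:rate1}\\
\lim_{m\to\infty}\tfrac1m\Dmax(p^{\otimes m}\|G)&=K_G(p).\label{eq:rate2}
\end{align}
Moreover, $\Dmax(p^{\otimes m}\|G)$ stays bounded if and only if, for every ordering $\sigma$ of $V$, the distribution $p$ is bounded by a $\sigma$-product.
\end{theorem}

The proof is in Appendix~\ref{app:rates}. For the instrumental scenario, Eq.~\eqref{eq:Delta} gives
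\[
\Delta_G=\max\{0,\ I(X{:}AB)-H(A)\}.
\]
The violation of the known entropic instrumental inequality~\cite{HLP,Fink} is therefore the exact rate. For the mediation scenario and a distribution with $X$ independent of $B$ given $A$,
\[
\Delta_G=\max\{0,\ I(X{:}C|B)-I(A{:}B|X)\}.
\]
When rounds may be processed jointly, a violation of the Verma constraint thus has a positive rate only if $I(X{:}C|B)$ exceeds $I(A{:}B|X)$. For the triangle, $\Delta_G$ vanishes identically.

\section{Discussion}

We have determined what a causal graph allows in generalized probabilistic theories, up to a factor that depends only on the number of observed variables. The following statement summarizes what this means for the chain in Eq.~\eqref{eq:chain}. Say that a model is \emph{within a factor $C$} of another if, on all finite alphabets, each $p$ in the first satisfies $p\le Cq$ for some $q$ in the second.

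\begin{theorem}
For every $G$, the models $\MINF(G)$, $\MI(G)$ and $\VVS(G)$ are within a factor $(12d^2)^n$ of $\GPT(G)$. For the instrumental scenario, $\NM(G)$ is not within any constant factor of $\VVS(G)$. For the triangle, $\GPT(G)$ is not within any constant factor of the quantum model.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:noise}, since $r^\eta(x|x)\ge\eta^nr(x|x)$.

The nested Markov model of the instrumental scenario contains every distribution. Let $X=B$ be uniform on $N$ values, and let $A$ be an independent uniform bit. If $p\le Cq$ with $q\in\VVS(G)$, then Theorem~\ref{thm:main} gives $1/(2N)\le C\,k(j)\,k(j|a)$ for all $j$ and $a$. For fixed $a$, some $j$ has $k(j)+k(j|a)\le2/N$. Hence $C\ge N/2$.

Finally, let $q$ be the distribution of Corollary~\ref{cor:finner}, and suppose that $q\le Cq'$ with $q'$ quantum. For some $j$, the three marginal probabilities of $j$ under $q'$ sum to at most $3/N$. Equation~\eqref{eq:finner} then gives $q'(j,j,j)\le N^{-3/2}$, so $C\ge\eta^3\sqrt N$.
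\end{proof}

The constants are large, and our results do not decide whether a given distribution lies in $\GPT(G)$ exactly. Inflation remains the appropriate tool for experiments with little noise, such as those proposed in Ref.~\cite{CWR}. What the results show is that no method, present or future, can improve on vertex splitting by more than a bounded factor on a given graph.

Two questions remain. The best visibility in Theorem~\ref{thm:noise} lies between $1/(12d^2)$ and the bound $(d-1)^{-1/2}$ of Remark~\ref{rem:decay}, and we do not know its order. We also do not know which physical principle excludes the theories built here. They are finite-dimensional, locally tomographic and no-signalling, yet their triangle correlations exceed the quantum ones without bound.

\appendix

\section{Preliminaries}

\subsection{The split graph}\label{app:split}

In the split graph of Ref.~\cite{ZWW}, every observed vertex is a root or a sink. Conditioning on observed roots opens no collider. A set $S$ of sinks is therefore $d$-separated from the roots that do not correspond to $\pa(S)$, given those that do. Distinct districts of $S$ are $d$-separated given all observed roots. These are the two conditions of Definition~\ref{def:markov}.

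Reference~\cite{ZWW} does not split the parentless observed vertices of $G$. To split them, multiply their marginals, evaluated at $x$, by the conditional kernel of the remaining outcomes, evaluated at root values $z$. A root value of probability zero is first replaced by a fixed value of positive probability. The roots are independent, so this kernel is well defined. It is Markov and has the same diagonal. Hence our statements about $\VVS(G)$ apply to the model as defined there.

\subsection{A positivity lemma}

The following is a standard form of Dobrushin's argument~\cite{Dobrushin,SS}. We include the proof to fix the constant.

\begin{lemma}\label{lem:polymer}
Consider a finite graph of maximum degree at most $h$, and a real function $\varphi$ on its vertex subsets with $\varphi(\emptyset)=1$. Suppose that $\varphi(U\cup U')=\varphi(U)\varphi(U')$ whenever $U$ and $U'$ are disjoint and no edge joins them. If $|\varphi(U)|\le\theta^{|U|}$ for all $U$, with $\theta\le1/(11(h+1))$, then $\sum_U\varphi(U)>0$.
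\end{lemma}

\begin{proof}
For $h=0$ the sum is a product of positive terms, so let $h\ge1$. Put $Z_B=\sum_{U\subseteq B}\varphi(U)$. We show by induction on $|B|$ that $Z_B\ge\frac h{h+1}Z_{B\setminus b}>0$ for every $b\in B$.

Write $\bar\gamma$ for a set $\gamma$ together with its neighbours. Sorting the sets $U\ni b$ by the component $\gamma$ of $b$ gives
\[
Z_B-Z_{B\setminus b}=\sum_{\substack{\gamma\subseteq B\text{ connected}\\ b\in\gamma}}\varphi(\gamma)\,Z_{B\setminus\bar\gamma}.
\]
Since $|\bar\gamma\setminus b|\le h|\gamma|$, the induction hypothesis gives $0<Z_{B\setminus\bar\gamma}\le e^{|\gamma|}Z_{B\setminus b}$.

A connected set of size $s$ containing $b$ is determined by which $s-1$ of the $hs$ neighbour slots in a breadth-first search discover a new vertex. There are thus at most $\binom{hs}{s-1}\le(eh)^{s-1}$ such sets. Therefore
\[
\frac{|Z_B-Z_{B\setminus b}|}{Z_{B\setminus b}}\le\sum_{s\ge1}(eh)^{s-1}(e\theta)^s
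\le\frac{e\theta}{1-e^2/11}\le\frac1{h+1}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:real}}\label{app:real}

We first define the devices as tensors and compute their statistics on $G$. We then prove that every wiring of them has a nonnegative value. Finally we assemble the theory.

\subsection{The devices}

Let $M$ be a large integer and $\delta>0$ a small number, both fixed below. A \emph{label} is a tuple $\lambda=(D,y,z,i)$, where $D\subseteq V$ is nonempty and connected under $\leftrightarrow$, $y\in\X_D$, $z\in\X_{\pa(D)}$ and $1\le i\le M$. There are $LM$ labels, with $L$ independent of $M$. Put
\begin{equation}
t_\lambda=\varepsilon\bigl(Q_D(y|z)/M\bigr)^{1/|D|}.
\end{equation}
Equation~\eqref{eq:sub} implies $Q_D\le1$, so $t_\lambda\le M^{-1/|D|}$.

For each pair $v\leftrightarrow w$ we introduce two system types, $(v,w)$ and $(w,v)$. Each has a real vector space with basis $\ket0$, $\ket{*}$ and all the $\ket\lambda$. The unit effect of one system is $\bra0$, and $\uu$ denotes any tensor power of it. The source for the pair is
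\begin{equation}
\omega=\ket0\ket0-\ket{*}\ket{*}+\sum_\lambda\ket\lambda\ket\lambda .
\end{equation}

The measurement at $v$ acts on one system of each type $(v,w)$. For a label $\lambda=(D,y,z,i)$ with $v\in D$, let $P_{v,\lambda}$ be the product functional that applies $\bra\lambda$ to the system $(v,w)$ if $w\in D$, and $\bra0+\bra{*}$ if $w\notin D$. For a setting $\xi\in\X_{\pa(v)}$ and a value $x_v\in\X_v$, define
\begin{align}
T_v(x_v|\xi)&=\sum_{\lambda:\ v\in D,\ y_v=x_v,\ z_{\pa(v)}=\xi}t_\lambda P_{v,\lambda},\\
T_v(\bot|\xi)&=\uu-\sum_{x_v}T_v(x_v|\xi).
\end{align}
The \emph{main effects} are
\begin{equation}\label{eq:effects}
E_v(o|\xi)=(1-\tau)\,T_v(o|\xi)+\frac{\tau}{|\X_v|+1}\,\uu
\end{equation}
for $o\in\X_v\cup\{\bot\}$. Each single system also has the \emph{fiducial effects} $\frac12(\bra0\pm\delta\bra j)$, one pair for each basis element $j\ne0$. In every measurement the effects sum to $\uu$.

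Contracting the source of a pair $v\leftrightarrow w$ gives two rules.
\begin{itemize}
\item[(R1)] Between $P_{v,\lambda}$ and $P_{w,\lambda'}$, it contributes $1$ if $\lambda=\lambda'$ and $0$ otherwise.
\item[(R2)] Between $P_{v,\lambda}$ and the unit effect, it contributes $1$ if $w\notin D$ and $0$ if $w\in D$.
\end{itemize}
The minus sign in $\omega$ is needed for (R1): when both ends apply $\bra0+\bra{*}$, the result is $1-1=0$.

Now take one source for each pair $v\leftrightarrow w$. Apply $T_v(x_v|z_{\pa(v)})$ at each $v\in S$, and $\uu$ elsewhere. By (R1), all vertices in a district $D$ of $S$ use the same label. The set in this label is connected and contains $D$, so by (R2) it equals $D$. Only the index $i$ remains free, and the district contributes $Mt_\lambda^{|D|}=\varepsilon^{|D|}Q_D$. This is Eq.~\eqref{eq:clicks}, which determines $R$ by inclusion and exclusion. The effects in Eq.~\eqref{eq:effects} then add exactly the stated noise. Nonnegativity of $R$ is a special case of Step~3 below.

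\subsection{Every wiring is nonnegative}

A \emph{wiring} consists of finitely many copies of the sources, main effects and fiducial effects. Each system enters one effect at an input of its own type, and each input receives one system. Its \emph{value} $Z$ is the full contraction. Discarding a system needs no separate treatment, because the unit effect is a sum of two fiducial effects.

\begin{lemma}\label{lem:wiring}
There are $M$ and $\delta$ for which every wiring has $Z\ge0$.
\end{lemma}

\begin{proof}
View the effects as the nodes of a graph $\Gamma$, with the sources as edges. This graph is simple and has maximum degree at most $d-1$. A main node has a name $v\in V$, a setting and an outcome. A fiducial node has degree one.

\emph{Step 1: expansion into clusters.} Write the effect at node $a$ as $(\alpha_a+\beta_a)\uu+B_a$. For a main node named $v$, take $\beta_a=\tau/(|\X_v|+1)$. If its outcome is $x_v\neq\bot$, take $\alpha_a=0$ and $B_a=(1-\tau)T_v(x_v|\xi)$. If its outcome is $\bot$, take $\alpha_a=1-\tau$ and $B_a=-(1-\tau)\sum_{x_v}T_v(x_v|\xi)$. For a fiducial node, take $\alpha_a=0$, $\beta_a=\frac12$ and $B_a=\pm\frac\delta2\bra j$. In all cases $\alpha_a+\beta_a\le1$ and $\beta_a\ge\beta:=\min_v\tau/(|\X_v|+1)$.

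Let $W(A)$ be the contraction with $B_a$ at the nodes of $A$ and $\uu$ at all other nodes. It is the product of the values $W(\gamma)$ over the connected components $\gamma$ of $A$, and
\begin{equation}\label{eq:expand}
Z=\sum_{A\subseteq\Gamma}W(A)\prod_{a\notin A}(\alpha_a+\beta_a).
\end{equation}

Call a connected set $\gamma$ \emph{good} if three conditions hold. It consists of main nodes. Taking names is an isomorphism from $\gamma$ onto the graph that $\leftrightarrow$ induces on some $D\subseteq V$. The settings of its nodes are restrictions of a single $z\in\X_{\pa(D)}$. Every other connected set is \emph{bad}.

\emph{Step 2: bad clusters are small.} Put $\rho=LM^{-1/(2d)}$ and $\delta=\rho/(LM)$. Choose $M$ so large that
\begin{equation}\label{eq:rho}
\rho\,\beta^{-d}\le1/(11d^2).
\end{equation}
This choice does not depend on the wiring. We claim that
\begin{equation}\label{eq:bad}
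|W(\gamma)|\le\rho^{|\gamma|}\qquad\text{for every bad }\gamma .
\end{equation}
Fiducial nodes are leaves, so the main nodes of $\gamma$, if any, form a connected set. By (R1) they share one label in every nonzero term of $W(\gamma)$.

Suppose first that $\gamma$ has no fiducial node, and that a label with set $D$ gives a nonzero term. All names in $\gamma$ then lie in $D$. By (R2), a node named $v$ has a neighbour in $\gamma$ named $w$ for each $w\in D$ with $w\leftrightarrow v$, and this neighbour is unique. So $\gamma$ is a covering graph of the connected graph on $D$. In particular $D$ is the set of names in $\gamma$, and $|\gamma|=k|D|$ for an integer $k$. The settings agree with the label, so $k=1$ would make $\gamma$ good. Hence $k\ge2$, and
\[
|W(\gamma)|\le LM\cdot M^{-k}\le LM^{-k/2}\le LM^{-|\gamma|/(2d)}\le\rho^{|\gamma|}.
\]

Suppose next that $\gamma$ has $s$ main nodes and $\ell\ge1$ fiducial nodes. There are at most $LM$ nonzero terms, each of absolute value at most $M^{-s/d}\delta^\ell$. Their sum is at most $M^{-s/d}(LM\delta)^\ell\le\rho^{s+\ell}$ in absolute value. This proves Eq.~\eqref{eq:bad}.

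\emph{Step 3: good clusters give nonnegative sums.} For $Y\subseteq\Gamma$, define
\[
Z_{\rm g}(Y)=\sum_{A}W(A)\prod_{a\in Y\setminus A}\alpha_a ,
\]
where $A$ ranges over the subsets of $Y$ all of whose components are good. We claim that $Z_{\rm g}(Y)\ge0$.

If $Y$ contains a fiducial node, every term vanishes. Otherwise let $Y_\bot$ be the set of nodes of $Y$ with outcome $\bot$, and put $Y_1=Y\setminus Y_\bot$. Only sets $A\supseteq Y_1$ contribute.

Suppose that each node of a set $A\subseteq Y$ is assigned a value $x_a\ne\bot$. Let $g(A)$ be the following product over the components $\gamma$ of $A$: a good component contributes $\varepsilon^{|\gamma|}Q_D(x_\gamma|z)$, and a bad one contributes zero. The nodes of $Y_1$ always keep their actual outcomes as values. The computation that gave Eq.~\eqref{eq:clicks} shows that
\begin{equation}\label{eq:Zg}
Z_{\rm g}(Y)=(1-\tau)^{|Y|}\sum_{U\subseteq Y_\bot}(-1)^{|U|}\sum_{x_U}g(Y_1\cup U).
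\end{equation}
For every $A$ and every $b\notin A$, we have
\begin{equation}\label{eq:add}
\sum_{x_b}g(A\cup b)\le\varepsilon\,g(A).
\end{equation}
To see this, let $\gamma$ be the component of $b$ in $A\cup b$. If $\gamma$ is bad, the left side is zero. If $\gamma$ is a good copy of $D$ and $b$ is named $v$, then the components of $\gamma\setminus b$ are good copies of the districts of $D\setminus v$. In that case Eq.~\eqref{eq:add} follows from Eq.~\eqref{eq:sub}.

If $g(Y_1)=0$, then Eq.~\eqref{eq:add} makes every term of Eq.~\eqref{eq:Zg} vanish. Otherwise put
\[
\varphi(U)=(-1)^{|U|}\sum_{x_U}\frac{g(Y_1\cup U)}{g(Y_1)},
\]
so that $|\varphi(U)|\le\varepsilon^{|U|}$. Delete from $Y_\bot$ each node $b$ with $\varphi(\{b\})=0$. By Eq.~\eqref{eq:add}, no set containing such a node contributes.

Join two of the remaining nodes if they are adjacent in $\Gamma$, or if both are adjacent to the same component of $Y_1$. Suppose that no edge of this auxiliary graph joins the disjoint sets $U$ and $U'$. Then no component of $Y_1\cup U\cup U'$ meets both of them, and so $\varphi(U\cup U')=\varphi(U)\varphi(U')$. For a remaining node $b$, its component in $Y_1\cup b$ is good and hence has at most $d$ nodes. Every auxiliary neighbour of $b$ is adjacent in $\Gamma$ to that component. The auxiliary degree is therefore at most $d(d-1)\le d^2-1$. Since $\varepsilon\le1/(11d^2)$, Lemma~\ref{lem:polymer} gives $Z_{\rm g}(Y)>0$.

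\emph{Step 4: the noise absorbs the bad clusters.} In Eq.~\eqref{eq:expand}, split $A$ into the union $J$ of its bad components and the union $A'$ of its good components. Write $\bar J$ for $J$ together with its neighbours in $\Gamma$. The only condition that links the two sets is $A'\cap\bar J=\emptyset$. At each node outside $A'\cup\bar J$, expand the factor $\alpha_a+\beta_a$. Let $Y$ consist of $A'$ and the nodes at which $\alpha_a$ is chosen. Collecting terms by $Y$ gives
\begin{equation}\label{eq:final}
Z=\sum_{Y\subseteq\Gamma}Z_{\rm g}(Y)\Bigl(\prod_{a\notin Y}\beta_a\Bigr)\sum_{J:\ \bar J\cap Y=\emptyset}\psi(J).
\end{equation}
Here $\psi(J)=0$ if $J$ has a good component, and otherwise
\[
\psi(J)=W(J)\,\frac{\prod_{a\in\bar J\setminus J}(\alpha_a+\beta_a)}{\prod_{a\in\bar J}\beta_a}.
\]
The inner sum in Eq.~\eqref{eq:final} runs over all subsets of the nodes that are neither in $Y$ nor adjacent to $Y$. Join two such nodes if their distance in $\Gamma$ is at most two. This graph has degree at most $d^2-1$. If no edge of it joins the disjoint sets $J$ and $J'$, then $\bar J\cap\bar{J'}=\emptyset$, and so $\psi(J\cup J')=\psi(J)\psi(J')$. Moreover $|\bar J|\le d|J|$, so Eq.~\eqref{eq:bad} gives $|\psi(J)|\le(\rho\beta^{-d})^{|J|}$. By Eq.~\eqref{eq:rho} and Lemma~\ref{lem:polymer}, the inner sum is positive. Together with Step~3, this shows that every term of the outer sum is nonnegative.
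\end{proof}

\subsection{The theory}

The vector space of a list of systems is the tensor product of their spaces. Consider all vectors obtained by taking a product of sources, applying main or fiducial effects to some of the systems, and reordering the rest. The \emph{states} of a list are the elements $s$ of the closed convex cone generated by these vectors that satisfy $\uu(s)\le1$.

By Lemma~\ref{lem:wiring}, products of fiducial effects are nonnegative on the cone. They also span the dual space. A state is therefore determined by the joint statistics of finitely many local measurements, and $\uu(s)=0$ forces $s=0$. So the theory is finite-dimensional and locally tomographic, and its state sets are convex hulls of normalized states and zero. Tensor products of states are states.

We allow every linear map that sends states to states when tensored with the identity on any other systems. Each main or fiducial effect preserves the cones by construction. It does not increase $\uu$, since the effects of its measurement all preserve the cones and sum to $\uu$. Our measurements are therefore allowed. The effects of any measurement sum to $\uu$, which gives no-signalling. Classical systems are adjoined in the usual way, by direct sums.

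It remains to place the devices on $G$. For each pair $v\leftrightarrow w$, choose a latent vertex with directed paths to $v$ and $w$ whose interiors are latent, and let it prepare $\omega$. The latent vertices on these paths forward the two systems. Classical values are forwarded in the same way, so that each $v$ receives $z_{\pa(v)}$ and measures $E_v(\cdot|z_{\pa(v)})$. This realization has the required split kernel.\hfill$\square$

\section{Proof of Corollary~\ref{cor:dmax} and Theorem~\ref{thm:rates}}\label{app:rates}

For an ordering $\sigma$ of $V$, let $\Delta_\sigma$ be the expression maximized in Eq.~\eqref{eq:Delta}, including the term $-H_\mu(X_V)$. Let $K_\sigma(p)$ be the least $K$ such that $2^{-K}p$ is bounded by a $\sigma$-product. The minimum exists by compactness. Mixing each kernel with a little of the uniform kernel shows that
\[
K_\sigma(p)=\inf_{k>0}\ \max_\mu\ \mathbb E_\mu\Bigl[\log p-\sum_v\log k_v\Bigr],
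\]
where the kernels are strictly positive and $\mu$ ranges over the distributions on the support of $p$. The objective is convex in $k$ and linear in $\mu$, and $\mu$ ranges over a compact convex set. By Sion's minimax theorem~\cite{Sion}, we may exchange the two optimizations.

Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
\inf_{k_v}\mathbb E_\mu[-\log k_v]=H_\mu(X_v|X_{\mb_\sigma(v)}).
\end{equation}
This includes the case $v\in\mb_\sigma(v)$, where both sides vanish. Since $\mathbb E_\mu\log p=-H_\mu(X_V)-\KL(\mu\|p)$, we obtain
\begin{equation}\label{eq:dual}
K_\sigma(p)=\max_\mu\bigl[\Delta_\sigma(\mu)-\KL(\mu\|p)\bigr].
\end{equation}
Thus $K_G=\max_\sigma K_\sigma$.

\begin{proof}[Proof of Corollary~\ref{cor:dmax}]
By part~1 of Theorem~\ref{thm:main}, each $q\in\GPT(G)$ is a $\sigma$-product for every $\sigma$. This gives the lower bound. Part~2, applied to $f_V=2^{-K_G(p)}p$ and $f_S=0$ for $S\ne V$, gives the upper bound.
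\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
A tensor power of a $\sigma$-product is a $\sigma$-product, so $K_\sigma(p^{\otimes m})\le mK_\sigma(p)$. Inserting $\mu^{\otimes m}$ in Eq.~\eqref{eq:dual} gives the reverse inequality. Corollary~\ref{cor:dmax} now yields
\[
0\le\Dmax(p^{\otimes m}\|G)-mK_G(p)\le\log C_n .
\]
This proves Eq.~\eqref{eq:rate2}. Since $\Dmax\ge0$, it also shows that $\Dmax(p^{\otimes m}\|G)$ stays bounded exactly when $K_G(p)\le0$, which is the last claim of the theorem.

For Eq.~\eqref{eq:rate1}, let $q\in\GPT(G)$ on the alphabets $\X_v^m$. It is a $\sigma$-product for every $\sigma$, so Eq.~\eqref{eq:gibbs} gives
\[
\KL(p^{\otimes m}\|q)\ge\Delta_G(p^{\otimes m})=m\Delta_G(p).
\]
For the reverse bound, put $F_\sigma(x)=\prod_vp(x_v|x_{\mb_\sigma(v)})$, completing undefined conditionals arbitrarily. Put $\ell_\sigma=\log(p/F_\sigma)$. This function is finite on the support of $p$, and its mean under $p$ is $\Delta_\sigma(p)$. Apply part~2 of Theorem~\ref{thm:main} to $f_V=\min_\sigma F_\sigma^{\otimes m}$. It provides $q\in\GPT(G)$ with $q\ge f_V/C_n$. With $x^1,\dots,x^m$ drawn independently from $p$,
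\begin{align*}
\KL(p^{\otimes m}\|q)&\le\log C_n+\mathbb E\max_\sigma\sum_{t=1}^m\ell_\sigma(x^t)\\
&\le\log C_n+m\Delta_G(p)+\sum_\sigma\sqrt{m\operatorname{Var}_p\ell_\sigma}.
\end{align*}
Dividing by $m$ and letting $m\to\infty$ completes the proof.
\end{proof}

\end{document}
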